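# Approximate Fingerprints for a Single Congruence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how simple a class of automata can be and still have approximate fingerprints. We show that one linear congruence modulo 6 in $n$ boolean variables is enough. Identifying such a congruence from equivalence queries alone takes $n^{\Omega(\log n/\log\log n)}$ queries, even when the hypotheses are nondeterministic acceptors, context free grammars, or decomposable circuits of quasipolynomial size. For these hypotheses we locate the boundary among permutation automata of bounded width: programs over a fixed transitive permutation group can be identified with polynomially many queries if and only if the order of the group is a prime power. Finally, when the hypotheses are themselves congruences modulo a fixed $m\ge3$, the optimal number of queries equals the maximum size of a matching vector family modulo $m$, up to a linear change of dimension and a linear factor.

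**Keywords.** Concept learning, equivalence queries, permutation automata, matching vectors.

## 1. Introduction

Angluin (1990) proved that deterministic finite state acceptors (dfas) cannot be identified with polynomially many equivalence queries of polynomial size. In her closing comments she observed that her hard targets are finite, fixed-length, and zero-reversible. Each of them is in fact a system of congruences modulo 2, and the number of congruences grows with the length of the input. This paper asks how much further the targets can be simplified.

A bounded number of congruences modulo 2 can be identified with polynomially many queries, and so can a bounded number modulo 3. We show that one of each cannot. The sets

$$\{x\in\{0,1\}^n : a_0+a_1x_1+\cdots+a_nx_n\equiv0 \pmod 6\}$$

require $n^{\Omega(\log n/\log\log n)}$ equivalence queries. This holds whenever the hypotheses are dfas, nondeterministic acceptors (nfas), context free grammars (cfgs), ordered binary decision diagrams (OBDDs) in any variable order, or circuits in decomposable negation normal form (DNNF), of quasipolynomial size. Polynomially many queries require hypotheses of size $2^{n^{\Omega(1)}}$.

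The same construction settles the question for all permutation automata of bounded width. With the hypotheses just listed, programs over a fixed transitive permutation group are identifiable with polynomially many queries of polynomial size exactly when the group has prime power order. In particular, width three is already hard.

Our lower bound is quasipolynomial, and we explain why. For a fixed modulus $m\ge3$, we prove that the query complexity of identifying congruences by congruences is equivalent to the maximum size of a matching vector family modulo $m$. Our bound matches the size of the families of Grolmusz (2000), the largest that we know of. Improving its exponent by more than a constant factor would improve his construction.

All the results are unconditional. The upper bounds concern the number of queries and say nothing about running time.

## 2. Equivalence queries and congruences

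Gavaldà (1994) showed that a form of the approximate fingerprint property characterizes the classes that need superpolynomially many equivalence queries. Balcázar, Castro, Guijarro, and Simon (2002) gave a quantitative characterization; see also Chase and Freitag (2020). Negative results are known for OBDDs (Gavaldà & Guijarro, 1995), and nearly tight bounds for DNF formulas (Hellerstein, Kletenik, Sellie, & Servedio, 2012). Caulfield and Seshia (2019) constructed a class that is easy for equivalence queries although its cross products are hard.

The earlier results for congruences that we know of are positive. The closure algorithm of Helmbold, Sloan, and Warmuth (1992) identifies our targets with $O(n)$ queries. It proposes the set of $x$ such that $(1,x)$ lies in the subgroup generated by the positive examples, so its hypotheses are large systems of congruences. Chen and Homer (1994) learn disjunctions of counting functions with a prime modulus. Bergadano, Bshouty, Tamon, and Varricchio (1996) learn width two branching programs with boundedly many sinks from equivalence queries. Gavaldà, Tesson, and Thérien (2006) study the learnability of programs over finite monoids. To our knowledge, no superpolynomial query lower bound was known for a single congruence, or for permutation automata of bounded width, in the model considered here.

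## 3. The basic idea

Take the modulus 6. We let each input string encode two polynomials of low degree, one modulo 2 and one modulo 3, on a grid $Z$ with superpolynomially many points. Each point $z\in Z$ gives a target, which accepts a string if both polynomials vanish at $z$. The encoding is affine, so this is one congruence modulo 6.

Every target accepts the encodings of the zero pair, so a hypothesis that rejects one of them has a fingerprint at once. We show that a small hypothesis that accepts all of them must also accept an encoding of every pair in some subgroup of small index. We then show that every such subgroup contains a pair with very few common zeros. An encoding of that pair is accepted by the hypothesis and rejected by almost every target.

The polynomials come from the representation of OR due to Barrington, Beigel, and Rudich (1994), which also underlies Grolmusz's construction. The new difficulty is that the subgroup is chosen by the learner, and the pair must satisfy its constraints for both primes simultaneously. We meet these constraints one coordinate of the grid at a time, using a bound on sequences without zero sums.

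## 4. Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Implied constants may depend on the modulus or the group.

### 4.1. Targets

Let $\mathcal C_m(n)$ be the class of sets $\{x\in\{0,1\}^n: a_0+\sum_i a_ix_i\equiv0\pmod m\}$. We call its members *congruences*. Each is accepted by a dfa with at most $m(n+1)+1$ states, which records the position and the partial sum.

Let $G$ be a transitive permutation group acting on the right on a finite set $\Omega$. A *$G$-program* of length $n$ consists of elements $g_{i,0},g_{i,1}\in G$ for $i\in[n]$, a start point $\omega\in\Omega$, and an accepting set $F\subseteq\Omega$. It accepts $x\in\{0,1\}^n$ if

$$\omega\, g_{1,x_1}g_{2,x_2}\cdots g_{n,x_n}\in F.$$

Its *width* is $|\Omega|$. It too is accepted by a dfa with $O(n)$ states.

### 4.2. Hypotheses

In a *decomposable circuit*, each gate $v$ has a nonempty set of variables $X_v\subseteq[n]$ and is of one of three kinds:

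1. a literal, with $X_v$ consisting of its variable;
2. an OR of any number of gates, each with variable set $X_v$;
3. an AND of two gates whose variable sets partition $X_v$.

The output gate has variable set $[n]$. The *size* of the circuit is its number of gates.

A dfa, nfa, cfg, OBDD, or DNNF circuit of size $s$ can be converted to a decomposable circuit of size $(ns)^{O(1)}$ that accepts the same strings of length $n$. For a grammar in Chomsky normal form, use one OR gate for each nonterminal and interval of positions. Acceptors are a special case of grammars. For OBDDs and DNNF circuits the conversion is the standard smoothing operation (Darwiche & Marquis, 2002). It therefore suffices to prove lower bounds for decomposable circuits.

### 4.3. Fingerprints

A learner is deterministic, knows $n$, and has unlimited computing power. It proposes hypotheses, and receives either *yes* or an arbitrary string that the hypothesis misclassifies. It finishes when it receives *yes*.

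A string $x$ is an *$\varepsilon$-fingerprint* of a hypothesis with respect to a class $T$ if at most $\varepsilon|T|$ members of $T$ classify $x$ as the hypothesis does. The following is Angluin's adversary argument.

LEMMA 1. If every permitted hypothesis has an $\varepsilon$-fingerprint with respect to a nonempty class $T$, then every learner makes at least $1/\varepsilon$ queries on some target in $T$.

*Proof.* Answer each query with a fingerprint. The answer is valid for all but at most $\varepsilon|T|$ targets. After fewer than $1/\varepsilon$ queries, some target is consistent with all the answers, and the learner has not finished. Q.E.D.

## 5. Congruences have approximate fingerprints

Throughout this section $m=p_1\cdots p_t$ is a product of $t\ge2$ distinct primes. For a positive integer $k$, let

$$E=E_1\oplus\cdots\oplus E_t,\qquad E_l=\mathbb F_{p_l}^{\,k}.$$

Since the summands have coprime orders, every subgroup $K$ of $E$ is the direct sum of the subspaces $K_l=K\cap E_l$. Put $L=\lceil\log|E|\rceil$.

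### 5.1. Sums of many sets

The first lemma uses a character sum argument familiar from the study of additive bases (Alon, Linial, & Meshulam, 1991).

LEMMA 2. Let $B_1,\dots,B_r$ be subsets of $E$, each containing 0. There is a subgroup $K\subseteq B_1+\cdots+B_r$ such that $B_j\subseteq K$ for all but at most $m^2L^3$ indices $j$.

*Proof.* Let $M=m^2L$, and start with $K=E$. If $K$ has a proper subgroup $K'$ such that fewer than $ML$ of the sets lie in $K$ but not in $K'$, replace $K$ by $K'$ and repeat. There are at most $L$ replacements, so the final $K$ contains all but at most $ML^2$ of the sets. For every proper subgroup $K'$ of this $K$, at least $ML$ of the sets lie in $K$ but not in $K'$.

We now build $M$ generating sets for $K$, one after another, taking at most one element from each $B_j$ overall. Suppose the current set generates a proper subgroup $K'$. Some unused $B_j$ lies in $K$ but not in $K'$, and we add an element of $B_j\setminus K'$. An unused set is always available: each generating set is complete after at most $L$ steps, so fewer than $ML$ sets have been used.

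Let $S$ be the sum of a uniformly random subset of all the chosen elements. A nontrivial character $\psi$ of $K$ differs from 1 on at least $M$ of them, and its values are $m$-th roots of unity. Hence

$$|\mathbf E\,\psi(S)|\le\cos(\pi/m)^M\le e^{-2M/m^2}<1/|K|.$$

By Fourier inversion, $S$ takes every value in $K$ with positive probability. Since every $B_j$ contains 0, we have $K\subseteq B_1+\cdots+B_r$. Q.E.D.

### 5.2. From circuits to subgroups

Divide $[n]$ into consecutive intervals $I_1,\dots,I_t$, each of length at least $\lfloor n/t\rfloor$. An *encoding* is a map $\pi:\{0,1\}^n\to E$ of the form

$$\pi(x)=\sum_{i=1}^n x_ic_i-w_0,$$

where $w_0\in E$ and $c_i\in E_l$ for $i\in I_l$.

LEMMA 3. There is a constant $C$, depending only on $m$, such that whenever $n\ge Ck^4$ there is a surjective encoding $\pi$ with the following property. Suppose a decomposable circuit of size at most $H$ accepts every $x$ with $\pi(x)=0$. Then there is a subgroup $K$ of $E$ with $\log[E:K]\le C\log(nH)$ such that, for every $w\in K$, the circuit accepts some $x$ with $\pi(x)=w$.

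The statement is in the spirit of the reductions from streaming algorithms to linear sketches (Ganguly, 2008; Li, Nguyen, & Woodruff, 2014; Hosseini, Lovett, & Yaroslavtsev, 2019). The exchange of pieces in the proof follows Angluin's parse tree surgery; for its use with circuits see Bova, Capelli, Mengel, and Slivovsky (2016).

*Proof.* Put $b=4tmk$ and $s=n/b$. We take $C$ large enough that $s\ge16tm^2L^3$.

*The encoding.* Let $\rho=\lceil2\log n\rceil+1$. For each $l$, choose the vectors $c_i$, $i\in I_l$, independently and uniformly from $E_l$. There are at most $p_l^{k\rho}$ subspaces of codimension $\rho$. The probability that one of them contains $2k$ of the vectors is therefore at most

$$p_l^{k\rho}\,n^{2k}\,p_l^{-2k\rho}<1.$$

Fix a choice for which this does not happen. Then overwrite $(p_l-1)k$ of the vectors with $p_l-1$ copies of each vector of a basis.

Now every element of $E_l$ is a subset sum of the $c_i$, so $\pi$ will be surjective. Also, since $m\ge p_l+1$,

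$$\text{any } mk \text{ of the } c_i,\ i\in I_l, \text{ span a subspace of } E_l \text{ of codimension less than } \rho. \tag{1}$$

Let $w_0$ be a most frequent value of $\sum x_ic_i$. Then $|\pi^{-1}(0)|\ge2^n/|E|$.

*Cutting the proof trees.* Consider a circuit as in the statement. For each $x\in\pi^{-1}(0)$, fix a *proof tree*: starting from the output, keep both inputs of each AND gate and one satisfied input of each OR gate. The leaves are $n$ literals true under $x$, one for each variable. The leaves below a gate $v$ have variable set $X_v$.

While at least $b$ leaves are unassigned, select a lowest gate of the tree with at least $b$ unassigned leaves below it, and assign those leaves to it. Each gate has at most two children in the tree, so fewer than $2b$ leaves are assigned at each step. We obtain gates $v_1,\dots,v_r$, with $r\le s$, and parts

$$Y_j=X_{v_j}\setminus(X_{v_1}\cup\cdots\cup X_{v_{j-1}}),\qquad b\le|Y_j|<2b.$$

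The remaining variables form a set $Y_0$ with $|Y_0|<b$.

There are at most $(H+1)^s$ possible sequences $v_1,\dots,v_r$. So some set $A\subseteq\pi^{-1}(0)$ with

$$|A|\ge\frac{2^n}{|E|\,(H+1)^s}$$

consists of strings with the same sequence, and hence the same parts. Let $A_j$ be the projection of $A$ on $Y_j$.

The gate $v_i$ lies properly below $v_j$ if and only if $X_{v_i}\subsetneq X_{v_j}$. Thus the selected gates are nested in the same way in the trees of all members of $A$. Cutting these trees at $v_1,\dots,v_r$ gives one piece for each part, and corresponding pieces have the same gates at their boundaries. Pieces from different trees can therefore be joined into a proof tree. It follows that the circuit accepts every string in $A_0\times A_1\times\cdots\times A_r$.

*Counting good parts.* Let $d_j=|Y_j|-\log|A_j|$. These numbers are nonnegative, and

$$\sum_j d_j\le n-\log|A|\le L+s\log(H+1)\le s\log(2H+2).$$

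Call an index $j\ge1$ *thin* if $d_j>16t\log(2H+2)$. At most $s/(16t)$ indices are thin.

Call $j\ge1$ *rich for $l$* if $|Y_j\cap I_l|\ge mk$. The parts that are not rich for $l$ contain at most $smk=n/(4t)$ elements of $I_l$, and $Y_0$ contains at most $b-1$. Since $b\le n/(4t)$, the rich parts contain at least $n/(2t)$ elements of $I_l$. So at least $s/(4t)$ indices are rich for $l$.

*The subgroup.* Fix $x^*\in A$, and for $j\ge1$ let

$$B_j=\Big\{\sum_{i\in Y_j}(y_i-x_i^*)c_i : y\in A_j\Big\}.$$

Each $B_j$ contains 0. Since $\pi(x^*)=0$, every element of $B_1+\cdots+B_r$ equals $\pi(x)$ for some accepted string $x$. Let $K$ be the subgroup given by Lemma 2. It remains to bound its index.

The subgroup $K$ contains all but at most $m^2L^3\le s/(16t)$ of the $B_j$. Hence for each $l$ there is an index $j$ that is rich for $l$, is not thin, and satisfies $B_j\subseteq K$. For this $j$, the sum $\sum_{i\in Y_j\cap I_l}y_ic_i$ lies in a single coset of $K_l$ as $y$ ranges over $A_j$.

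Let $e$ be the codimension of $K_l$ in $E_l$, and suppose $e>\rho$. By (1), some $e-\rho$ of the vectors $c_i$ with $i\in Y_j\cap I_l$ are linearly independent modulo $K_l$. Once the other variables of $Y_j$ are fixed, at most one setting of these $e-\rho$ variables gives a member of $A_j$. Thus $d_j\ge e-\rho$. In every case,

$$e\le\rho+16t\log(2H+2).$$

Combining these bounds over all $l$ gives $\log[E:K]=O(\log(nH))$. Q.E.D.

### 5.3. Few common zeros

Let $h\ge1$ and $N\ge2$ be integers, and let $Z=[N]^h$. Let $P_l$ be the least power of $p_l$ that exceeds $h^{1/t}$. Then

$$2\le P_l\le mh^{1/t}\qquad\text{and}\qquad P_1\cdots P_t>h.$$

Take $k=(hN+1)^{\max_l P_l}$. This is large enough to give $E_l$ one coordinate for each pair $(J,\alpha)$ with $J\subseteq[h]$, $1\le|J|<P_l$, and $\alpha\in[N]^J$. The other coordinates are unused.

For $w=(w_1,\dots,w_t)\in E$ and $z\in Z$, define

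$$w_l(z)=\sum_J w_l[J,z|_J]\in\mathbb F_{p_l},\qquad w(z)=(w_1(z),\dots,w_t(z)).$$

For fixed $z$, the map $w\mapsto w(z)$ is additive.

We need the following theorem of van Emde Boas and Kruyswijk (see Alford, Granville, & Pomerance, 1994, Theorem 1.1). Let $Q$ be a finite abelian group whose exponent divides $m$. A sequence in $Q$ with no nonempty subsequence of sum zero has length at most $m(1+\ln|Q|)$.

LEMMA 4. For every subgroup $K$ of $E$ there are an element $w\in K$ and sets $S_1,\dots,S_h\subseteq[N]$, each of size at most $m(1+\ln[E:K])$, such that for all $z\in Z$:

1. $w(z)\in\{0,1\}^t$;
2. $w(z)=0$ if and only if $z\in S_1\times\cdots\times S_h$.

*Proof.* For a tuple $U=(U_1,\dots,U_h)$ of subsets of $[N]$, define $W(U)\in E$ by

$$W(U)_l[J,\alpha]=(-1)^{|J|-1}\prod_{j\in J}\mathbf 1[\alpha_j\in U_j],$$

with zeros in the unused coordinates.

Fix $z$, and let $D$ be the number of $j$ such that $z_j\in U_j$. Then

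$$W(U)_l(z)=\sum_{i=1}^{P_l-1}(-1)^{i-1}\binom Di .$$

This is 0 if $D=0$. If $D\ge1$, it is congruent to $1-\binom{D-1}{P_l-1}$ modulo $p_l$. By Lucas's theorem, the value is therefore 0 when $P_l$ divides $D$, and 1 otherwise. Since $D\le h<P_1\cdots P_t$, all $t$ values vanish exactly when $D=0$. So $w=W(U)$ has both properties, with $S_j=[N]\setminus U_j$.

It remains to choose $U$ so that $W(U)\in K$ and every $S_j$ is small. Start with all $U_j$ empty, so that $W(U)=0\in K$. We treat $j=1,\dots,h$ in turn.

Each coordinate of $W(U)$ contains at most one factor that involves $U_j$. Hence, with the other sets fixed, changing $U_j$ from the empty set to a set $V$ adds $\sum_{a\in V}g_a$ to $W(U)$, for certain elements $g_1,\dots,g_N\in E$ that do not depend on $V$. Let $U_j$ be a maximal set $V$ for which this sum lies in $K$. Then $W(U)$ remains in $K$.

By maximality, no nonempty subsequence of $(g_a)_{a\in S_j}$ has sum zero in $E/K$. So $|S_j|\le m(1+\ln[E:K])$. Later steps do not change $S_j$. Q.E.D.

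### 5.4. Congruences: the main result

Given $n$ and a size bound $H\ge1$, put

$$\gamma=\frac1{5m(t+4)},\qquad\lambda=\log(nH),\qquad N=\lceil\lambda^3\rceil,\qquad h=\Big\lfloor\Big(\frac{\gamma\log n}{\log\lambda}\Big)^t\Big\rfloor. \tag{2}$$

Assume that $h\ge1$ and that $n$ exceeds a constant depending only on $m$. Then $h\le\lambda^t$ and $hN+1\le\lambda^{t+4}$. The dimension $k$ of Section 5.3 thus satisfies

$$\log k\le mh^{1/t}(t+4)\log\lambda\le\tfrac15\log n.$$

Hence $n\ge Ck^4$, and we may fix the encoding $\pi$ of Lemma 3.

For $z\in Z$, write $R_z(x)=\pi(x)(z)$. The $l$-th component $R_{z,l}(x)$ is an affine function over $\mathbb F_{p_l}$ of the variables in $I_l$. Call a family of concepts $(f_z)_{z\in Z}$ *admissible* if

- $x\in f_z$ whenever $R_z(x)=0$, and
- $x\notin f_z$ whenever $R_z(x)\in\{0,1\}^t\setminus\{0\}$.

LEMMA 5. The $N^h$ members of an admissible family are distinct. Every decomposable circuit of size at most $H$ has a $\lambda^{-h}$-fingerprint with respect to the family.

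*Proof.* Suppose $z_j\ne z'_j$, and let $w$ be the unit vector of $E_1$ with coordinate $(\{j\},z'_j)$. Then $w(z)=0$ and $w(z')=(1,0,\dots,0)$. Since $\pi$ is surjective, some string lies in $f_z$ but not in $f_{z'}$.

Now consider a circuit. If it rejects a string $x$ with $\pi(x)=0$, then no $f_z$ agrees with it on $x$.

Otherwise, let $K$ be given by Lemma 3, and let $w,S_1,\dots,S_h$ be given by Lemma 4. The circuit accepts some $x$ with $\pi(x)=w$. The concept $f_z$ contains $x$ only if $z\in S_1\times\cdots\times S_h$. For large $n$ we have $|S_j|\le m(1+C\lambda)\le\lambda^2$. So the fraction of concepts that agree with the circuit on $x$ is at most $(\lambda^2/N)^h\le\lambda^{-h}$. Q.E.D.

In the next two statements the modulus need not be squarefree.

THEOREM 6. Let $m$ be a fixed integer with exactly $t\ge2$ distinct prime divisors. There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $H\ge1$. Let

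$$\lambda=\log(nH),\qquad h=\lfloor(\gamma\log n/\log\lambda)^t\rfloor,$$

and suppose $h\ge1$. Then there is a class $T\subseteq\mathcal C_m(n)$, with at least two members, with respect to which every decomposable circuit of size at most $H$ has a $\lambda^{-h}$-fingerprint. Identifying $\mathcal C_m(n)$ with such hypotheses takes at least $\lambda^h$ equivalence queries.

COROLLARY 7. Let $m$ and $t$ be as in Theorem 6. Consider learners for $\mathcal C_m(n)$ whose hypotheses are dfas, nfas, cfgs, OBDDs, or DNNF circuits.

(a) If the hypotheses have size at most $2^{(\log n)^{O(1)}}$, the number of queries is

$$\exp\Big(\Omega\Big(\frac{\log^t n}{(\log\log n)^{t-1}}\Big)\Big).$$

(b) For every $c$ there is a $\delta>0$ such that, for all sufficiently large $n$, hypotheses of size at most $2^{n^\delta}$ require more than $n^c$ queries.

*Proof of Theorem 6.* If $m'$ divides $m$, multiplying the coefficients by $m/m'$ shows that $\mathcal C_{m'}(n)\subseteq\mathcal C_m(n)$. So we may assume that $m$ is squarefree.

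The sets $f_z=\{x:R_z(x)=0\}$ form an admissible family. By the Chinese remainder theorem, each is a single congruence modulo $m$. Apply Lemmas 5 and 1. Q.E.D.

*Proof of Corollary 7.* Convert the hypotheses as in Section 4.2. When $h\ge1$,

$$\log(\lambda^h)\ge\frac{(\gamma\log n)^t}{2(\log\lambda)^{t-1}}.$$

In case (a) we may take $\log\lambda=O(\log\log n)$. In case (b) we may take $\log\lambda\le2\delta\log n$. Then $h\ge1$ for small $\delta$, and the right side is at least $\frac12\gamma^t(2\delta)^{1-t}\log n$. This exceeds $c\log n$ when $\delta$ is small enough. Q.E.D.

## 6. Which groups have approximate fingerprints

THEOREM 8. Let $G$ be a fixed transitive permutation group on a finite set.

(a) Suppose $|G|$ is a prime power. If the target is a $G$-program of length $n$, any learner that always proposes a $G$-program consistent with the previous counterexamples finishes within $(n+1)^{|G|-1}+1$ queries.

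(b) Suppose $|G|$ is not a prime power. Then Theorem 6 and Corollary 7 hold with $t=2$ and with $G$-programs of length $n$ in place of congruences. The hard targets have a single accepting point.

COROLLARY 9. Permutation programs of width three require $n^{\Omega(\log n/\log\log n)}$ equivalence queries when the hypotheses are as in Corollary 7(a). Width two requires only $O(n)$ queries of linear size.

Part (a) follows from the known representation of programs over $p$-groups by polynomials of bounded degree (see Barrington, Straubing, & Thérien, 1990). We include the short argument.

*Proof of Theorem 8.* (a) Let $|G|$ be a power of $p$. The augmentation ideal $\mathfrak a$ of the group algebra $\mathbb F_p[G]$ is nilpotent and has dimension $|G|-1$, so $\mathfrak a^{|G|}=0$. The product computed by a program is

$$\prod_{i=1}^n\big(g_{i,0}+x_i(g_{i,1}-g_{i,0})\big).$$

Each difference lies in $\mathfrak a$, so all terms of degree at least $|G|$ in $x$ vanish. Apply the linear functional that sends $g\in G$ to 1 if $\omega g\in F$ and to 0 otherwise. This shows that the characteristic function of the program is a polynomial over $\mathbb F_p$ of degree less than $|G|$.

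Associate with each string the vector of values of the multilinear monomials of degree less than $|G|$. This vector has at most $(n+1)^{|G|-1}$ coordinates. The difference between the current hypothesis and the target is a linear function of the vector. It vanishes on all earlier counterexamples but not on the new one. So the vectors of the counterexamples are linearly independent, and the bound follows.

(b) Let $p_1<p_2$ be primes dividing $|G|$, and let $g_1,g_2\in G$ have these orders. Fix a point $\omega$. By transitivity we may conjugate each $g_l$ so that it moves $\omega$.

If $\omega g_1g_2=\omega$, replace $g_2$ by $g_2^2$. Since $p_2$ is odd, this element still has order $p_2$ and moves $\omega$. Moreover $\omega g_1g_2^2=\omega g_2\ne\omega$. We may thus assume that $g_1$, $g_2$, and $g_1g_2$ all move $\omega$.

Use the construction of Section 5.4 with $m=p_1p_2$, and put

$$f_z=\{x:\ \omega\,g_1^{R_{z,1}(x)}g_2^{R_{z,2}(x)}=\omega\}.$$

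The exponent $R_{z,l}$ is affine in the variables of $I_l$, and $I_1$ precedes $I_2$. Hence $f_z$ is accepted by a $G$-program with accepting set $\{\omega\}$. The constant term of each exponent is absorbed into the first instruction of its interval.

The family is admissible by our choice of $g_1$ and $g_2$. Lemmas 5 and 1, and the proof of Corollary 7, now apply. Q.E.D.

Corollary 9 is the case of the symmetric groups on three and two points.

## 7. Congruences and matching vectors

A *matching vector family* of size $\mu$ in $\mathbb Z_m^k$ is a list of pairs $(u_1,v_1),\dots,(u_\mu,v_\mu)$ such that $\langle u_i,v_j\rangle=0$ if and only if $i=j$. Let $\mathrm{MV}(m,k)$ be the maximum size of such a family. The unit vectors, paired with their complements, show that $\mathrm{MV}(m,k)\ge k$.

Let $Q_m(n)$ be the least number of equivalence queries that suffices to identify every member of $\mathcal C_m(n)$ using hypotheses from $\mathcal C_m(n)$.

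THEOREM 10. For each $m\ge3$ there is an integer $c$ such that, for all $k,n\ge1$,

$$\mathrm{MV}(m,k)\le Q_m(ck)\qquad\text{and}\qquad Q_m(n)\le c\,n\,\mathrm{MV}(m,n+1).$$

A *sample* is a set of labeled strings. It is *consistent* if some congruence agrees with all its labels. We prove one lemma for each inequality.

LEMMA 11. Every minimal inconsistent sample in $\{0,1\}^n$ has at most

$$d=\mathrm{MV}(m,n+1)+\lfloor(n+1)\log m\rfloor$$

examples.

*Proof.* Write $\hat x=(1,x)$. For each example $x$ of the sample, there is a coefficient vector $a_x\in\mathbb Z_m^{n+1}$ whose congruence disagrees with that example and with no other.

For negative examples $x$ and $y$, we have $\langle a_x,\hat y\rangle=0$ if and only if $x=y$. So the negative examples give a matching vector family.

For positive examples $x$ and $y$, we have $\langle a_x,\hat y\rangle\ne0$ if and only if $x=y$. So no positive $\hat x$ lies in the subgroup generated by the others, and there are at most $(n+1)\log m$ positive examples. Q.E.D.

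The second lemma rests on the observation that a matching vector family of maximum size cannot be extended by another pair.

LEMMA 12. Let $m\ge3$, $\mu=\mathrm{MV}(m,k)$, and $n\ge m(1+2k+m^2k)$. There are an inconsistent sample in $\{0,1\}^n$ and distinct congruences $f_1,\dots,f_\mu$ such that each example disagrees with at most one $f_j$.

*Proof.* Let $(u_j,v_j)$, $j\in[\mu]$, be a family of maximum size. We first write a system of homogeneous linear equations and inequations over $\mathbb Z_m$. Its unknowns are a scalar $\iota$, vectors $u,v\in\mathbb Z_m^k$, and scalars $e_{i,a,b}$ for $i\in[k]$ and $a,b\in\mathbb Z_m$. The conditions are:

1. $(m/p)\,\iota\ne0$ for every prime $p$ dividing $m$.
2. $y-q\iota\ne0$ for $q=2,\dots,m-1$, whenever $y$ is one of the $e_{i,a,b}$ or the sum of two distinct ones with the same $i$.
3. For each $i$: $\ \sum_{a,b}e_{i,a,b}=\iota$, $\ \sum_{a,b}a\,e_{i,a,b}=u[i]$, and $\sum_{a,b}b\,e_{i,a,b}=v[i]$.
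4. $\sum_{i,a,b}ab\,e_{i,a,b}=0$.
5. For each $j\in[\mu]$: $\ \langle u,v_j\rangle\ne0$ and $\langle u_j,v\rangle\ne0$.

Suppose the system has a solution. By condition 1, $\iota$ is a unit, so we may rescale the solution to make $\iota=1$. By condition 2, and because $m\ge3$, each $e_{i,a,b}$ is 0 or 1, and for each $i$ at most one of them is 1. By condition 3 exactly one is 1, namely the one with $(a,b)=(u[i],v[i])$. Condition 4 then says that $\langle u,v\rangle=0$. By condition 5, the pair $(u,v)$ extends the family, which contradicts maximality. So there is no solution.

On the other hand, fix $j$. Take $\iota=1$ and $(u,v)=(u_j,v_j)$, and let $e_{i,a,b}$ be the indicator of $(a,b)=(u[i],v[i])$. This assignment violates the two inequations of index $j$ in condition 5, and nothing else.

We now turn the system into a sample. Give each unknown $\xi$ its own $m$ boolean positions $(\xi,0),\dots,(\xi,m-1)$. Label the zero string positive. For each $\xi$ and each $1\le q<m$, also label positive the string whose only ones are at $(\xi,0)$ and $(\xi,q)$.

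A congruence agrees with these examples exactly when its constant term is 0 and, for each $\xi$, the positions $(\xi,1),\dots,(\xi,m-1)$ share one coefficient whose negative is the coefficient of $(\xi,0)$. Regard the shared coefficient as the value of $\xi$.

Represent a linear form $\sum q_\xi\xi$, with $0\le q_\xi<m$, by the string with ones at $(\xi,1),\dots,(\xi,q_\xi)$ for each $\xi$. Move all terms of each condition to one side. Add the resulting string to the sample, labeled positive for an equation and negative for an inequation.

A congruence consistent with the whole sample would solve the system, so the sample is inconsistent. The assignment of index $j$ gives a congruence $f_j$ that disagrees with just the two examples of index $j$. These examples also show that the $f_j$ are distinct. Q.E.D.

*Proof of Theorem 10.* For the first inequality, use Lemma 12. Every congruence disagrees with some example of the sample, and at most one $f_j$ agrees with the congruence there. That example is a $1/\mu$-fingerprint with respect to $\{f_1,\dots,f_\mu\}$, so Lemma 1 applies.

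For the second inequality we use the strategy of Balcázar et al. (2002), with $d$ as in Lemma 11. Let $V$ be the set of coefficient vectors consistent with the counterexamples so far. Form the sample of all labeled strings that disagree with fewer than $|V|/d$ members of $V$. By the union bound, any $d$ or fewer of these examples are consistent. By Lemma 11, the whole sample is consistent. Propose a congruence that agrees with it.

A counterexample, with its true label, does not belong to this sample. It therefore removes at least $|V|/d$ members of $V$. Initially $|V|=m^{n+1}$, so there are at most $d(n+1)\ln m$ counterexamples. Finally, $d=O(\mathrm{MV}(m,n+1))$. Q.E.D.

## 8. Comments

Theorem 10 limits any improvement of Corollary 7. Suppose $Q(n)$ queries are necessary for $\mathcal C_m(n)$ with some hypothesis class that includes the congruences. Then $\mathrm{MV}(m,n+1)\ge Q(n)/(cn)$. For a modulus with $t\ge2$ prime divisors, Grolmusz (2000) constructed families of size $\exp(\Omega(\log^t n/(\log\log n)^{t-1}))$, which is the bound in Corollary 7(a). A query lower bound with an asymptotically larger exponent would yield larger families.

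Upper bounds on matching vector families likewise give learners. For example, Bhowmick, Dvir, and Lovett (2014) proved $\mathrm{MV}(m,n)\le2^{O(n/\log n)}$ under the polynomial Freiman–Ruzsa conjecture for $\mathbb Z_m^n$. That conjecture is now a theorem (Gowers, Green, Manners, & Tao, 2024). Hence $Q_m(n)\le2^{O(n/\log n)}$.

The targets of Theorem 6 keep all three properties noted by Angluin. They are finite and fixed-length. They are zero-reversible, because the acceptor that records the partial sum, with its useless states removed, has one accepting state and is deterministic in both directions. For $m=6$, each target is the conjunction of one congruence modulo 2 on the first half of the input and one modulo 3 on the second half. By contrast, a conjunction of boundedly many congruences modulo fixed powers of one prime is a program over a group of prime power order, and Theorem 8(a) applies to it.

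Like Angluin's results, ours depend on the form of the hypotheses. The closure algorithm of Section 2 identifies the same targets quickly using systems of congruences.

Two questions remain open. We do not know whether the equivalence in Theorem 10 persists when the hypotheses are arbitrary dfas of polynomial size; for those we have proved only the lower bound of Theorem 6. We also do not know how Theorem 8 extends from groups to all finite monoids.

## References

Alford, W. R., Granville, A., & Pomerance, C. (1994). There are infinitely many Carmichael numbers. *Annals of Mathematics, 139*, 703–722.

Alon, N., Linial, N., & Meshulam, R. (1991). Additive bases of vector spaces over prime fields. *Journal of Combinatorial Theory, Series A, 57*, 203–210.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning, 5*, 121–150.

Balcázar, J. L., Castro, J., Guijarro, D., & Simon, H. U. (2002). The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science, 288*, 197–215.

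Barrington, D. A. M., Beigel, R., & Rudich, S. (1994). Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity, 4*, 367–382.

Barrington, D. A. M., Straubing, H., & Thérien, D. (1990). Non-uniform automata over groups. *Information and Computation, 89*, 109–132.

Bergadano, F., Bshouty, N. H., Tamon, C., & Varricchio, S. (1996). *On learning branching programs and small depth circuits* (ECCC Report TR96-009).

Bhowmick, A., Dvir, Z., & Lovett, S. (2014). New bounds for matching vector families. *SIAM Journal on Computing, 43*, 1654–1683.

Bova, S., Capelli, F., Mengel, S., & Slivovsky, F. (2016). Knowledge compilation meets communication complexity. *Proceedings of IJCAI 2016*.

Caulfield, B., & Seshia, S. A. (2019). Modularity in query-based concept learning. arXiv:1911.02714.

Chase, H., & Freitag, J. (2020). Bounds in query learning. *Proceedings of COLT 2020* (pp. 1142–1160).

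Chen, Z., & Homer, S. (1994). *On learning counting functions with queries* (Technical Report BUCS-1994-002). Boston University.

Darwiche, A., & Marquis, P. (2002). A knowledge compilation map. *Journal of Artificial Intelligence Research, 17*, 229–264.

Ganguly, S. (2008). Lower bounds on frequency estimation of data streams. *Proceedings of CSR 2008*.

Gavaldà, R. (1994). On the power of equivalence queries. *Proceedings of EuroCOLT '93*.

Gavaldà, R., & Guijarro, D. (1995). Learning ordered binary decision diagrams. *Proceedings of ALT '95*.

Gavaldà, R., Tesson, P., & Thérien, D. (2006). Learning expressions and programs over monoids. *Information and Computation, 204*, 177–209.

Gowers, W. T., Green, B., Manners, F., & Tao, T. (2024). Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244.

Grolmusz, V. (2000). Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica, 20*, 71–86.

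Hellerstein, L., Kletenik, D., Sellie, L., & Servedio, R. (2012). Tight bounds on proper equivalence query learning of DNF. *Proceedings of COLT 2012*.

Helmbold, D., Sloan, R., & Warmuth, M. K. (1992). Learning integer lattices. *SIAM Journal on Computing, 21*, 240–266.

Hosseini, K., Lovett, S., & Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. *Proceedings of CCC 2019*.

Li, Y., Nguyen, H. L., & Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *Proceedings of STOC 2014*.
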